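# Minimum Variance Guarantees for Gaussian Processes: A Kernel Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian processes (GPs) are trusted to report a large posterior variance on inputs that the data do not explain. Verifying this over a region $T\subseteq\mathbb R^d$ requires the minimum of the variance over $T$, for which existing methods take time exponential in $d$. We ask for which kernels a polynomial-time method is possible. For the squared-exponential kernel, we give a randomised algorithm that finds the global minimum over a convex set to any fixed additive error, in any dimension and for arbitrary training inputs. Provided the noise variance is at least inverse polynomial, it runs in polynomial time on sets of bounded diameter and in quasi-polynomial time on all others. In contrast, for every other non-constant isotropic kernel that is valid in all dimensions, the problem is NP-hard under randomised reductions, even with unit noise and on small cubes. This covers the Matérn and rational quadratic families. Noise is also necessary: with exponentially small noise, the problem is NP-hard for the squared-exponential kernel too.

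## 1 Introduction

A common safeguard for a GP model is to reject inputs at which the posterior variance is large. An adversary can respond by searching for perturbations with low variance (Grosse et al., 2018). To rule these out over a region $T$, one needs a lower bound on the variance throughout $T$.

The same bound is an ingredient of the robustness certificates of Patanè et al. (2021), who single it out as the more difficult of their two variance bounds. They relax it to a concave quadratic program, observe that such programs are NP-hard, and refine a further linear relaxation by branch and bound. The worst-case cost is exponential in the dimension.

The hardness of a relaxation says nothing about the variance itself, and this raises a question: *for which kernels is it actually hard to minimise the posterior variance?* The framework of Patanè et al. treats the squared-exponential, rational quadratic and Matérn kernels in the same way, so one might expect the same answer for all three. We show that the squared-exponential kernel differs from every other kernel of its class.

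Let $N$ be the number of training points and $W$ their total precision. For unit prior variance and noise variance $\sigma^2$, this is $W=N/\sigma^2$. Distances are measured in lengthscales. Our contributions are the following.

- We derive global lower bounds on the squared-exponential posterior variance from the kriging weights at a single point. They imply that the variance is almost convex: for $0<\eta\le1$, its Hessian has only $O(\eta^{-2}\log(2+W))$ eigenvalues below $-\eta$, whatever the dimension (Corollary 3).
- We give a randomised algorithm that minimises this variance to additive error $\epsilon$ over a convex set of diameter $\Delta$ in time $\mathrm{poly}(N,d)(2+W)^{C(\Delta,\epsilon)}$. With no bound on the diameter, the time is quasi-polynomial in $N$ and $W$ (Theorem 9).
- We prove that no other non-constant isotropic kernel valid in all dimensions admits such a polynomial-time scheme, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 11). Even adding a constant to the squared-exponential kernel makes the problem hard.
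- We prove that the squared-exponential problem is NP-hard when $W$ may be exponentially large (Theorem 13).

Sections 2 and 3 give the background and state the problem. The variance bounds are derived in Section 4 and turned into an algorithm in Section 5. Section 6 contains the hardness results.

### 1.1 Related Works

Guarantees for GP predictions over input regions were developed by Cardelli et al. (2019), Blaas et al. (2020) and Patanè et al. (2021). Smith et al. (2019) bound the posterior mean, and Tang et al. (2026) give a spatial branch-and-bound method for optimising it. None of these methods is shown to reach a prescribed accuracy in time polynomial in the dimension. On the negative side, Wycoff (2026) proves that exactly *maximising* the variance of a spherical-linear model over a cube is NP-hard. We are not aware of an earlier approximation scheme or inapproximability result for the minimum variance.

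The closest algorithmic work concerns the mode of a kernel density estimate, which can be approximated in quasi-polynomial time by dimension reduction (Lee et al., 2021; Luo et al., 2023). Those arguments use the positivity of the mixture weights. The posterior variance instead involves the signed entries of an inverse kernel matrix.

Karvonen and Oates (2026) argue against the squared-exponential kernel because its analyticity makes the variance small far from the data. We use this effect in our reduction for small noise. Our positive result shows that, with noise, the kernel has a computational advantage that the usual alternatives lack.

Several of our tools adapt familiar ideas. Lemma 1 is a Weyl commutation relation in Fock space (Bargmann, 1961), extended to include observation noise. Proposition 5 follows the exponential conjugation method of Combes and Thomas (1973). Lemma 7 is a Herbst-type argument, related to the inequalities of Bobkov and Götze (1999). Guessing a short sequence of steps towards an unknown optimum is common in coreset algorithms (Bădoiu et al., 2002).

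## 2 Posterior Variance of Gaussian Processes

Consider a kernel $k$ with $k(x,x)=1$, training inputs $x^{(1)},\dots,x^{(N)}\in\mathbb R^d$, and noise precisions $w_1,\dots,w_N>0$. Let $K$ be the kernel matrix, $M=K+\mathrm{diag}(1/w_j)$, and $k_x=(k(x,x^{(j)}))_j$. The posterior variance $\bar\Sigma$, the *explained variance* $q$ and the *kriging weights* $c$ at $x$ are

$$\bar\Sigma(x)=1-q(x),\qquad q(x)=k_x^\top M^{-1}k_x,\qquad c=M^{-1}k_x .$$

This covers regression. It also covers the Laplace and expectation propagation approximations for binary probit or logistic classification, where the $w_j$ are the site precisions (Rasmussen and Williams, 2006). We set

$$W=\sum_jw_j,\qquad L=\log(3+2W)>1 .$$

For $a\in\mathbb C^N$, write $\|a\|_K^2=a^*Ka$, $\|a\|_w^2=\sum_j|a_j|^2/w_j$ and $\|a\|_M^2=\|a\|_K^2+\|a\|_w^2$. Then

$$\|c\|_M^2=q(x)\le1,\qquad \|a\|_K\le\|a\|_1\le\sqrt W\,\|a\|_w. \tag{1}$$

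Let $\phi$ be a feature map for $k$, and let $\mathcal H$ be its reproducing kernel Hilbert space. We use two standard characterisations of the variance (see, e.g., Kanagawa et al., 2018):

$$\Big\|\phi(x)-\sum_ja_j\phi(x^{(j)})\Big\|^2+\|a\|_w^2=\bar\Sigma(x)+\|a-c\|_M^2\quad\text{for all }a\in\mathbb C^N, \tag{2}$$

$$\bar\Sigma(x)=\max\Big\{h(x)^2:\ \|h\|_{\mathcal H}^2+\sum_jw_jh(x^{(j)})^2\le1\Big\}. \tag{3}$$

**Isotropic kernels.** By Schoenberg (1938), a continuous function of $|x-x'|$ with value $1$ at zero is a kernel in every dimension if and only if

$$k(x,x')=\int_{[0,\infty)}e^{-s|x-x'|^2/2}\,d\mu(s) \tag{4}$$

for a probability measure $\mu$. A point mass at $0$ gives the constant kernel, and any other point mass gives a squared-exponential kernel. We normalise the latter to $e^{-|x-x'|^2/2}$. Other amplitudes and coordinate-wise lengthscales reduce to this case by rescaling.

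## 3 Problem Formulation

Throughout, $T\subseteq\mathbb R^d$ is non-empty, compact and convex. We access it only through the Euclidean projection $\Pi_T$, which is explicit for boxes and Euclidean balls.

**Problem 1 (Computation of the Minimum Variance).** *Given the training inputs, their precisions, $T$ and $\epsilon\in(0,1)$, find $\hat x\in T$ such that $\bar\Sigma(\hat x)\le\min_{x\in T}\bar\Sigma(x)+\epsilon$.*

A solution gives both a nearly optimal low-variance attack $\hat x$ and a lower bound $\Sigma^L_T=\bar\Sigma(\hat x)-\epsilon$ that is tight to within $\epsilon$.

### 3.1 Outline of the Approach

Let $y$ be an unknown minimiser, and suppose the current point $x$ is not nearly optimal. From the kriging weights at $x$ we construct an explicit positive function that must grow noticeably in the direction $y-x$. This function is a Gaussian average, and the logarithmic gradient of the averaged function has norm $O(\sqrt L)$ in every dimension.

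A random gradient is then correlated with $y-x$. For fixed diameter and accuracy, a walk of $O(L)$ steps along such gradients finds a nearly optimal point with probability $e^{-O(L)}$. This is inverse polynomial in $2+W$, so repeating the walk solves the problem.

## 4 Bounding the Posterior Variance by Translation

In Sections 4 and 5 the kernel is squared-exponential. Fix $x$, let $c$ be its kriging weights, and put $u_j=x^{(j)}-x$. Dot products of complex vectors are bilinear. For $a\in\mathbb C^N$ and $\zeta\in\mathbb C^d$ define

$$p_a(\omega)=\sum_ja_je^{\mathrm i\omega\cdot u_j},\qquad p=p_c,\qquad c^\zeta=(c_je^{\zeta\cdot u_j})_j .$$

Let $\omega\sim\mathcal N(0,I_d)$, so that $\mathbb Ee^{\mathrm i\omega\cdot\zeta}=e^{-\zeta\cdot\zeta/2}$ and $\mathbb E|p_a(\omega)|^2=\|a\|_K^2$.

We work in the Hilbert space of pairs $(g,a)$ with squared norm $\mathbb E|g(\omega)|^2+\|a\|_w^2$. The latent value at $x+\zeta$ and the $j$th observation are represented by

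$$\Phi_\zeta=(e^{\mathrm i\omega\cdot\zeta},0),\qquad Y_j=(e^{\mathrm i\omega\cdot u_j},\mathbf e_j),$$

where $\mathbf e_j$ is the $j$th standard basis vector. The $Y_j$ have Gram matrix $M$. If $P$ is the orthogonal projection onto their span, then $q(x+z)=\|P\Phi_z\|^2$ for real $z$.

All the bounds in this section come from one identity.

**Lemma 1.** *For $\zeta\in\mathbb C^d$, let $U_\zeta=\big(e^{\mathrm i\omega\cdot\zeta}p_{c^\zeta}(\omega),\ e^{-\zeta\cdot\zeta/2}c^\zeta\big)$. Then $PU_\zeta=P\Phi_\zeta$.*

**Proof.** We have $\mathbb Ee^{\mathrm i\omega\cdot(\zeta+u_j-u_l)}=K_{jl}e^{-\zeta\cdot\zeta/2-\zeta\cdot(u_j-u_l)}$. Hence, for each $l$,

$$\langle U_\zeta,Y_l\rangle=e^{\zeta\cdot u_l-\zeta\cdot\zeta/2}\Big(\sum_jK_{lj}c_j+\frac{c_l}{w_l}\Big)=e^{\zeta\cdot u_l-\zeta\cdot\zeta/2-|u_l|^2/2}=\langle\Phi_\zeta,Y_l\rangle,$$

where the second equality is $Mc=k_x$. ∎

### 4.1 Real Translations

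Real values of $\zeta$ give a lower bounding function for the variance that is valid everywhere and exact at $x$.

**Proposition 2.** *For $z\in\mathbb R^d$, let*

$$Q_x(z)=\|c^z\|_M^2=\sum_{j,l}c_jc_lM_{jl}e^{z\cdot(u_j+u_l)}.$$

*Then $\bar\Sigma(x+z)\ge1-Q_x(z)$, with equality at $z=0$.*

**Proof.** By Lemma 1, $q(x+z)\le\|U_z\|^2=\|c^z\|_K^2+e^{-|z|^2}\|c^z\|_w^2\le Q_x(z)$. Equality at $z=0$ is (1). ∎

The algorithm does not need the next consequence, but it gives a geometric reason for tractability.

**Corollary 3.** *There is an absolute constant $C$ such that, for all $x$ and $1\le n\le d$, the $n$th smallest eigenvalue of $\nabla^2\bar\Sigma(x)$ is at least $-C(\sqrt{L/n}+L/n)$.*

**Proof.** Proposition 2 gives $-\nabla^2\bar\Sigma(x)\preceq\nabla^2Q_x(0)$. Using $Mc=k_x$ and $\mathbb E[(\omega\omega^\top-I)e^{\mathrm i\omega\cdot u}]=-uu^\top e^{-|u|^2/2}$, we find

$$\nabla^2Q_x(0)=4\sum_jc_je^{-|u_j|^2/2}u_ju_j^\top-\sum_{j,l}c_jc_lK_{jl}(u_j-u_l)(u_j-u_l)^\top=\mathbb E\big[(\omega\omega^\top-I)|2-p|^2\big].$$

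Its trace over an $n$-dimensional subspace is $\mathbb E[(X-n)|2-p|^2]$, where $X\sim\chi_n^2$.

By (2), $\mathbb E|1-p|^2\le1$, so $\mathbb E|2-p|^2\le4$. By (1), $|2-p|^2\le3e^L$. The event $X-n>2\sqrt{2nL}+4L$ has probability at most $e^{-2L}$ (Laurent and Massart, 2000). Splitting on this event and applying Cauchy–Schwarz bounds the trace by $4(2\sqrt{2nL}+4L)+3\sqrt{2n}$. Apply this to the span of the first $n$ eigenvectors and divide by $n$. ∎

### 4.2 Imaginary Translations

The function $Q_x$ is sensitive to distant training points, because $e^{z\cdot u_j}$ is unbounded. Imaginary translations avoid this. Define

$$F_x(z)=1+\mathbb E|1-p(\omega+z)|^2,\qquad z\in\mathbb R^d .$$

Apply (2) to $a=c^{\mathrm iz}$ and to $a=c$. Since $\|c^{\mathrm iz}\|_w=\|c\|_w$, we obtain

$$F_x(z)-F_x(0)=\|c^{\mathrm iz}-c\|_M^2,\qquad F_x(0)\le2. \tag{5}$$

As $c$ is real, $F_x$ is even.

**Proposition 4.** *For every $R>0$ and $\epsilon\in(0,1)$ there is $\alpha\in(0,1]$, depending only on $R$ and $\epsilon$, with the following property. If $|z|\le R$ and $\bar\Sigma(x+z)<\bar\Sigma(x)-\epsilon$, then $F_x(tz)\ge e^\alpha F_x(0)$ for some $t\in(0,1]$.*

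**Proof.** Let $r=|z|$, $\theta=\omega\cdot z\sim\mathcal N(0,r^2)$ and $\eta=\epsilon/6$. We first approximate $e^{\mathrm i\theta}$ by real exponentials. The function

$$m_n(\theta)=\sum_{j=0}^n\frac{(\mathrm in\sinh(\theta/n))^j}{j!}$$

has the form $\sum_t\beta_te^{-t\theta}$, with $t$ ranging over $\frac1n\mathbb Z\cap[-1,1]$. It converges to $e^{\mathrm i\theta}$ locally uniformly. Also $|m_n(\theta)|\le e^{2|\theta|}$, because $|n\sinh(\theta/n)|\le|\theta|e^{|\theta|/n}$. We can therefore fix $m=m_n$, depending only on $R$ and $\epsilon$, such that

$$\mathbb E|m(\theta)-e^{\mathrm i\theta}|^2\le\eta^2\quad\text{for all }r\le R.$$

Choose $\delta\in(0,1]$ with $6\delta e^{2R^2}\|\beta\|_1^2\le\eta^2$, and set $\alpha=\log(1+\delta^2/2)$.

Suppose that $F_x(tz)<e^\alpha F_x(0)$ for all $t\in(0,1]$. By (5) and evenness, $\|c^{\mathrm itz}-c\|_M\le\delta$ whenever $|t|\le1$. We have

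$$U_{\mathrm itz}=\big(e^{-t\theta}p(\omega+tz),\ e^{t^2r^2/2}c^{\mathrm itz}\big).$$

The Gaussian shift formula $\mathbb E[e^{-a\theta}g(\omega)]=e^{a^2r^2/2}\,\mathbb Eg(\omega-az)$ then gives

$$\langle U_{\mathrm itz},U_{\mathrm it'z}\rangle=e^{(t+t')^2r^2/2}\langle c^{-\mathrm it'z},c^{-\mathrm itz}\rangle_K+e^{(t^2+t'^2)r^2/2}\langle c^{\mathrm itz},c^{\mathrm it'z}\rangle_w .$$

The two inner products on the right are within $3\delta$ of $\|c\|_K^2$ and $\|c\|_w^2$, respectively. Thus $U=\sum_t\beta_tU_{\mathrm itz}$ satisfies

$$\|U\|^2\le\|c\|_K^2\,\mathbb E|m|^2+\|c\|_w^2\,|\mathbb Em|^2+\eta^2\le(1+\eta)^2q(x)+\eta^2 .$$

By Lemma 1, $PU=P(m(\theta),0)$, and this is within $\eta$ of $P\Phi_z$. Hence $\sqrt{q(x+z)}\le\sqrt{q(x)}+3\eta$. Since $q\le1$, it follows that $q(x+z)\le q(x)+\epsilon$, contrary to the hypothesis. ∎

### 4.3 Locality

For regions of large diameter we will use $Q_x$ after discarding distant data. Write $q_I$ for the explained variance computed from the training points with indices in $I$. By (2), $q_I\le q$.

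**Proposition 5.** *If $I$ contains every $j$ with $|x^{(j)}-x|\le\rho$, then*

$$q_I(x)\ge q(x)-4N(1+W)e^{-\rho/\sqrt L}.$$

**Proof.** Take a real $z$ with $|z|=1/(2\sqrt L)$, and put $a=c^z$ and $A=\sum_ja_jY_j$. By Lemma 1,

$$\mathbb E\big[\cos(\omega\cdot z)|p_a|^2\big]+e^{-|z|^2/2}\|a\|_w^2=\mathrm{Re}\langle U_z,A\rangle=\mathrm{Re}\langle\Phi_z,A\rangle\le\|a\|_M .$$

The cosine is at least $1/2$ unless $|\omega\cdot z|>1$, an event of probability at most $e^{-2L}$. Moreover $|p_a|^2\le W\|a\|_w^2$. The left-hand side is therefore at least

$$\tfrac12\|a\|_K^2+\big(\tfrac78-\tfrac32We^{-2L}\big)\|a\|_w^2\ge\tfrac12\|a\|_M^2 .$$

Hence $\|c^z\|_M\le2$. Pointing $z$ along $u_j$ gives $c_j^2/w_j\le4e^{-|u_j|/\sqrt L}$.

Let $c'$ be $c$ with the entries outside $I$ set to zero. By (2) and (1),

$$q(x)-q_I(x)\le\|c-c'\|_M^2\le(1+W)\|c-c'\|_w^2,$$

and the claim follows. ∎

## 5 Random Search Algorithm

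The functions $F_x$ and $Q_x$ both grow in the direction of a better point. We now show how to sample steps that exploit this. Let $\gamma$ denote the distribution $\mathcal N(0,I_d/2)$.

**Definition 1 (Guide).** *A guide of radius $\rho$ is a function $f(s)=\int f^0(s+s')\,d\gamma(s')$, with $f^0\ge0$, such that $g\le f\le e^Lg$ for some non-zero finite sum*

$$g(s)=\sum_ja_je^{2s\cdot v_j},\qquad a_j\ge0,\quad|v_j|\le\rho .$$

*Its profile is $F(z)=\int f(z+s)\,d\gamma(s)=\mathbb Ef^0(z+\omega)$. Its sampling law is $d\nu=f\,d\gamma/F(0)$.*

We use two guides at each point $x$.

**The spectral guide.** Take $f^0=1+|1-p|^2$. By (1), $1\le f^0\le3+2W$. With $g=1$, this is a guide of radius $0$ and profile $F_x$.

**The spatial guide.** Let $E_j(s)=e^{s\cdot u_j-|u_j|^2}$, and take

$$g^0=\sum_j\frac{c_j^2}{w_j}E_j^2,\qquad f^0=\Big(\sum_jc_jE_j\Big)^2+g^0 .$$

By Cauchy–Schwarz, $g^0\le f^0\le(1+W)g^0$. Averaging over $\gamma$ gives a guide of radius $\max_j|u_j|$, with $g(s)=\sum_j(c_j^2/w_j)e^{2s\cdot u_j-|u_j|^2}$. Its profile is $Q_x$, because

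$$\mathbb E[E_j(z+\omega)E_l(z+\omega)]=K_{jl}e^{z\cdot(u_j+u_l)}.$$

In both cases $f$ is an explicit sum of $O(N^2)$ exponentials, so $f$ and $\nabla f$ are easy to evaluate.

**Lemma 6.** *A guide of radius $\rho$ satisfies $|\nabla\log f|\le2\rho+2\sqrt L$. Its law $\nu$ can be sampled with at most $e^L$ evaluations of $f$ in expectation.*

**Proof.** The function $e^{|s|^2}f(s)=\pi^{-d/2}\int f^0(t)e^{2s\cdot t-|t|^2}dt$ is log-convex, and $\log g$ is $2\rho$-Lipschitz. Hence, for all $s$ and $h$,

$$h\cdot\nabla\log f(s)-|h|^2\le\log f(s+h)-\log f(s)\le L+2\rho|h| .$$

Take $h$ of length $\sqrt L$ along the gradient. To sample from $\nu$, draw $s$ from the Gaussian mixture proportional to $g\,d\gamma$ and accept with probability $f(s)/(e^Lg(s))\ge e^{-L}$. ∎

> **Algorithm 1: Guided walk**
>
> **Input:** a point $X_0\in T$; a guide $f_x$ with law $\nu_x$ for each $x\in T$; parameters $R\ge2$, $G\ge1$ and $\alpha\in(0,1]$.
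>
> 1. Set $\kappa=\alpha/G^2$ and $H=2R^4G^2/\alpha^2$.
> 2. For $n=0,\dots,\lceil H\rceil-1$, draw $s\sim\nu_{X_n}$ and set $X_{n+1}=\Pi_T\big(X_n+\kappa\nabla\log f_{X_n}(s)\big)$.
> 3. Return the iterate with the smallest posterior variance.

### 5.1 Convergence

Growth of the profile along $z$ forces the sampled gradients to be correlated with $z$, in the sense of exponential moments.

**Lemma 7.** *Let $f$ be one of the guides above, with profile $F$ and law $\nu$. Suppose that $F(t_0z)\ge e^\alpha F(0)$ for some $t_0\in(0,1]$ and $\alpha>0$. Then, for every $b>1$,*

$$\log\mathbb E_{s\sim\nu}\,e^{b\,z\cdot\nabla\log f(s)}\ge b\alpha-|z|^2 .$$

**Proof.** Denote the left-hand side by $A$. Let $\lambda(t)=\log(F(tz)/F(0))$, and define probability measures

$$d\nu_t=e^{2tz\cdot s-t^2|z|^2-\lambda(t)}\,d\nu .$$

Differentiating the two expressions $F(tz)=\int f(s+tz)\,d\gamma=\int f(s)e^{2tz\cdot s-t^2|z|^2}d\gamma$ gives

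$$\lambda'(t)=\mathbb E_{\nu_t}[z\cdot\nabla\log f]=2\,\mathbb E_{\nu_t}[z\cdot s]-2t|z|^2 .$$

Therefore $\mathrm{KL}(\nu_t\|\nu)=t\lambda'(t)+t^2|z|^2-\lambda(t)$. The Gibbs variational inequality gives $A\ge b\lambda'(t)-\mathrm{KL}(\nu_t\|\nu)$. For $t\in[0,1]$ it follows that

$$\Big(\frac{\lambda(t)}{b-t}\Big)'=\frac{(b-t)\lambda'(t)+\lambda(t)}{(b-t)^2}\le\frac{A+|z|^2}{(b-t)^2}.$$

Integrating over $[0,t_0]$ yields $\alpha\le\lambda(t_0)\le t_0(A+|z|^2)/b$. ∎

**Proposition 8.** *Let $y\in T$ and let $\mathcal G\subseteq T$ be closed. Suppose that for every $x\in T\setminus\mathcal G$ with $|x-y|\le R$:*

1. *$|\nabla\log f_x|\le G$;*
2. *the profile $F$ of $f_x$ satisfies $F(t(y-x))\ge e^\alpha F(0)$ for some $t\in(0,1]$.*

*If $|X_0-y|\le R/2$, then Algorithm 1 visits $\mathcal G$ with probability at least $e^{-H}$.*

**Proof.** Put $\Psi(x)=\exp(-H|x-y|^2/R^2)$. Let $\tau$ be the first $n$ such that $X_n\in\mathcal G$ or $|X_n-y|>R$.

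For $n<\tau$, write $z=y-X_n$ and let $v$ be the sampled gradient. Projection onto $T$ does not increase the distance to $y$, so

$$|X_{n+1}-y|^2\le|z|^2-2\kappa\,z\cdot v+\kappa^2G^2 .$$

Set $b=2\kappa H/R^2=4R^2/\alpha$, and note that $H\kappa^2G^2/R^2=2R^2$. Lemma 7 gives

$$\mathbb E[\Psi(X_{n+1})\mid X_0,\dots,X_n]\ge e^{b\alpha-R^2-2R^2}\Psi(X_n)=e^{R^2}\Psi(X_n). \tag{6}$$

Hence $Z_n=e^{-(n\wedge\tau)}\Psi(X_{n\wedge\tau})$ is a submartingale with values in $[0,1]$, and $Z_0\ge e^{-H/4}$.

If the walk never visits $\mathcal G$, then either it has left the ball of radius $R$ around $y$, or $\tau>\lceil H\rceil$. In both cases $Z_{\lceil H\rceil}\le e^{-H}$. The probability of a visit is thus at least $e^{-H/4}-e^{-H}$, which exceeds $e^{-H}$ since $H\ge2$. ∎

### 5.2 Time Complexity

We count arithmetic operations, elementary functions, uniform and Gaussian samples, and calls to $\Pi_T$ at unit cost.

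**Theorem 9.** *For the squared-exponential kernel and any $\beta\in(0,1/2]$, Problem 1 can be solved with probability at least $1-\beta$ within either of the following expected running times.*

*(a) If $\mathrm{diam}(T)\le\Delta$, in time*

$$\mathrm{poly}(N,d)\,(2+W)^{C(\Delta,\epsilon)}\log(1/\beta),$$

*where $C(\Delta,\epsilon)$ depends only on $\Delta$ and $\epsilon$.*

*(b) For arbitrary $T$, in time*

$$\mathrm{poly}(N,d)\exp\big(O(\Lambda^5/\epsilon^2)\big)\log(1/\beta),\qquad\Lambda=\log\frac{8N(3+2W)}{\epsilon}.$$

**Proof.** Let $y$ minimise $\bar\Sigma$ over $T$. By Lemma 6, one run of Algorithm 1 has expected cost $\mathrm{poly}(N,d)He^L$. Under the hypotheses of Proposition 8, at least one of $\lceil e^H\log(1/\beta)\rceil$ independent runs visits $\mathcal G$ with probability at least $1-\beta$. We return the best point found. It remains to choose the parameters so that every point of $\mathcal G$ solves Problem 1.

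*(a)* Use the spectral guides, any $X_0\in T$, $R=\max(2,2\Delta)$ and $G=2\sqrt L$. Take $\alpha$ from Proposition 4, and let

$$\mathcal G=\{x\in T:\bar\Sigma(x)\le\bar\Sigma(y)+\epsilon\}.$$

Lemma 6 and Proposition 4 give the two hypotheses, and $e^H=(3+2W)^{8R^4/\alpha^2}$.

*(b)* If $q(y)\le\epsilon$, every point of $T$ is a solution. Otherwise, $M\succeq\mathrm{diag}(1/w_j)$ gives

$$\epsilon<q(y)\le\sum_jw_je^{-|y-x^{(j)}|^2},$$

so $|y-x^{(l)}|\le\sqrt\Lambda$ for some $l$. We try all $N$ values of $l$ and analyse the correct one.

Let $I=\{j:|x^{(j)}-x^{(l)}|\le2\Lambda^{3/2}\}$. This set contains every training point within $\Lambda^{3/2}$ of $y$. As $\Lambda\ge L$, Proposition 5 gives $q_I(y)\ge q(y)-\epsilon/2$.

Use the spatial guides of the reduced dataset $I$, with

$$X_0=\Pi_T(x^{(l)}),\qquad R=2\sqrt\Lambda,\qquad G=12\Lambda^{3/2},\qquad\alpha=\epsilon/2,$$

and let $\mathcal G=\{x\in T:q_I(x)\ge e^{-\alpha}q_I(y)\}$. We have $|X_0-y|\le R/2$. Within distance $R$ of $y$, the guides have radius at most $5\Lambda^{3/2}$, so Lemma 6 gives the first hypothesis. Proposition 2, applied to $I$, gives the second with $t=1$.

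Every $x\in\mathcal G$ satisfies $q(x)\ge q_I(x)\ge q_I(y)-\epsilon/2\ge q(y)-\epsilon$. Finally, $H=O(\Lambda^5/\epsilon^2)$. ∎

For boxes and rational data, part (a) also holds in the bit model. Indeed, (6) gains a factor of at least $e^4$ where only $e$ is used. The function $\Psi$ is $\sqrt H$-Lipschitz, and $\Psi(X_n)\ge e^{-H}$ for $n<\tau$. It therefore suffices to simulate each step with expected error $e^{-2H}$. Since the spectral guide is an explicit trigonometric sum bounded below by $1$, this takes polynomially many bits.

## 6 Hardness Results

We now show that both the choice of kernel and the presence of noise are needed in Theorem 9. Let $B=[-1/\sqrt d,1/\sqrt d]^d$ be the cube inscribed in the unit sphere, and let $P_V$ denote orthogonal projection onto a subspace $V$. Both reductions start from the following routine consequence of the PCP theorem, proved in Appendix A.

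**Lemma 10.** *There is an absolute constant $\delta_0\in(0,1)$ such that, given a rational subspace $V\subseteq\mathbb R^d$, it is NP-hard to distinguish between:*

- *YES: $V$ contains a vertex of $B$;*
- *NO: $|P_Vx|^2\le1-\delta_0$ for every $x\in B$.*

*One may assume that $d$ is a large perfect square and that $\dim V\ge2$. One may also assume that $V$ has an efficiently computable orthonormal basis $(b_j)$ with $|b_j\cdot x|\le d^{-1/4}$ for all $x\in B$.*

### 6.1 Other Isotropic Kernels

As soon as a kernel mixes two scales, its Hilbert space contains a function of dimension-independent norm that vanishes on a sphere and is positive inside it. Data on the sphere then leave the interior uncertain, which forces low-variance points towards the vertices of the cube.

**Theorem 11.** *Let $k$ have the form (4), where $\mu$ is not a point mass, and fix a rational $r>0$. There is $\epsilon_0=\epsilon_0(k,r)>0$ such that, for every fixed $\eta\in(0,\epsilon_0)$, it is NP-hard under randomised reductions to distinguish*

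$$\min_{x\in rB}\bar\Sigma(x)\le\eta\qquad\text{from}\qquad\min_{x\in rB}\bar\Sigma(x)\ge\epsilon_0 .$$

*This holds with all $w_j=1$ and all training inputs of norm at most $2r$.*

**Proof.** Take $V$ from Lemma 10, and let $\mathbb S=\{x\in V:|x|=r\}$. On $\mathbb S$,

$$k(x,x')=\sum_{n\ge0}\tau_n\Big(\frac{x\cdot x'}{r^2}\Big)^n,\qquad\tau_n=\int e^{-sr^2}\frac{(sr^2)^n}{n!}\,d\mu(s),\qquad\sum_n\tau_n=1 .$$

Choose a constant $D\ge1$ with $\sum_{n>D}\tau_n\le\eta/40$, and set $N=\lceil80(d+1)^D/\eta\rceil$. The training inputs are $N$ independent uniform points of $\mathbb S$, each rounded to a rational point within distance $rN^{-6}$. They can be sampled in polynomial time with negligible probability of failure.

*YES case.* Let $y\in\mathbb S$ be a vertex of $rB$. We first ignore the rounding. On $\mathbb S$ we may use the feature map $\phi(x)=(\sqrt{\tau_n}(x/r)^{\otimes n})_{n\ge0}$.

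Let $Z$ be the reproducing kernel of the polynomials of degree at most $D$ in $L^2(\mathbb S)$, with the uniform probability measure. By rotation invariance, $\mathbb E_xZ(y,x)^2=Z(y,y)$ equals the dimension of this space, which is at most $(d+1)^D$.

The function $\bar\phi(y)=\mathbb E_x[Z(y,x)\phi(x)]$ is the best mean-square approximation of $\phi$ by a vector-valued polynomial of degree at most $D$. Comparison with the truncation of $\phi$ shows that its mean squared error is at most $\eta/40$. By rotation invariance, the error is the same at every point of $\mathbb S$.

Now apply (2) with $a_j=Z(y,x^{(j)})/N$. The sum $\sum_ja_j\phi(x^{(j)})$ has mean $\bar\phi(y)$ and variance at most $Z(y,y)/N$, while $\mathbb E\|a\|_w^2=Z(y,y)/N$. Hence

$$\mathbb E\,\bar\Sigma(y)\le\frac\eta{40}+\frac{2(d+1)^D}{N}\le\frac\eta{20},$$

and $\bar\Sigma(y)\le\eta/2$ with probability at least $9/10$.

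It remains to account for rounding. With probability $1-O(1/N)$, the training points and $y$ are pairwise at least $rN^{-3}$ apart. As a function of the distance $t$, the kernel (4) has derivative at most $1/t$ in absolute value. Rounding therefore changes each kernel entry by $O(N^{-3})$. By (1) and (2), it increases $\bar\Sigma(y)$ by $O(N^{-2})$, which is less than $\eta/2$ for large $d$.

*NO case.* Choose $s_1$ such that the restriction $\mu_1$ of $\mu$ to $[0,s_1]$ has at least two points in its support. Let $\bar s$ be the mean of $\mu_1$ after normalisation. For a unit vector $u\perp V$, define

$$h_1(x)=\int(s-\bar s)e^{s(r^2-|x|^2)/2}\,d\mu_1(s),\qquad h_2(x)=(u\cdot x)\int se^{-s|x|^2/2}\,d\mu_1(s).$$

Both functions vanish on $\mathbb S$.

Let $s\sim\mu$ be independent of $\omega\sim\mathcal N(0,I_d)$. Any function $h(x)=\mathbb E[\tilde h(s,\omega)e^{\mathrm i\sqrt s\,\omega\cdot x}]$ satisfies $\|h\|_{\mathcal H}^2\le\mathbb E|\tilde h|^2$. Our two functions correspond to

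$$\tilde h_1=(s-\bar s)e^{sr^2/2}\mathbf 1_{s\le s_1},\qquad\tilde h_2=-\mathrm i\sqrt s\,(u\cdot\omega)\mathbf 1_{s\le s_1}.$$

Their norms, and their Lipschitz constants on the ball of radius $2r$, are thus bounded in terms of $k$ and $r$ alone. In particular, the sum of their squares over the rounded inputs is $O(N^{-11})$.

For $|x|\le r$, put $t=(r^2-|x|^2)/2\ge0$. By the mean value theorem,

$$h_1(x)=\int(s-\bar s)(e^{st}-e^{\bar st})\,d\mu_1\ge t\int(s-\bar s)^2\,d\mu_1 .$$

Choosing $u$ along $x-P_Vx$ gives $h_2(x)\ge|x-P_Vx|\int se^{-sr^2/2}d\mu_1$. Both integrals in these lower bounds are positive. By (3), there is $c_0=c_0(k,r)>0$ such that

$$\bar\Sigma(x)\ge c_0\max\{(r^2-|x|^2)^2,\ |x-P_Vx|^2\}.$$

For $x\in rB$ we have

$$(r^2-|x|^2)+|x-P_Vx|^2=r^2-|P_Vx|^2\ge\delta_0r^2.$$

One of the two summands is at least $\delta_0r^2/2$. This gives a lower bound $\epsilon_0$ that does not depend on $d$ or $\eta$. ∎

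Theorems 9 and 11 together give the dichotomy. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the squared-exponential kernel is, up to scaling, the only non-constant kernel of the form (4) for which Problem 1 has a randomised polynomial-time approximation scheme with unit noise on cubes of bounded diameter.* For the other kernels, no constant-factor approximation is possible either, since $\eta$ is arbitrary.

### 6.2 Vanishing Noise

We return to the squared-exponential kernel. Its Hilbert space consists of the functions $h(v)=e^{-|v|^2/2}A(v)$, where $A(v)=\sum_{\mathbf n}A_{\mathbf n}v^{\mathbf n}$ has real coefficients and

$$\|h\|_{\mathcal H}^2=\|A\|^2:=\sum_{\mathbf n}\mathbf n!\,A_{\mathbf n}^2<\infty$$

in any orthonormal coordinates (Steinwart et al., 2006). The reproducing kernel for the functions $A$ is $e^{x\cdot v}$. By Cauchy–Schwarz, $|A(v)|\le\|A\|e^{|v|^2/2}$ also for complex $v$.

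Take $V$ and its basis $b_1,\dots,b_n$ from Lemma 10. Add one input dimension, with unit vector $b_0$, and let $T=B\times\{0\}$. The function $\psi(t)=te^{-t^2/2}$ is strictly increasing on $[0,1]$, so we can fix an integer $D\ge1$ such that

$$\psi(\sqrt{1-\delta_0})+1/D<e^{-1/2}. \tag{7}$$

Set $m=d^3$ and $\varrho=(d\sqrt{m!})^{1/m}$, so that $1\le\varrho^2\le2m$ for large $d$. Define the curves

$$\Gamma_j(\zeta)=\zeta b_j+D\big(1-(\zeta/\varrho)^m\big)b_0,\qquad j=1,\dots,n .$$

The training inputs are the points $\Gamma_j(t)$, for $m^3$ equally spaced nodes $t$ running from $0$ to $\varrho/(4m)$. Each has norm at most $D+1$ and precision $4^{m^4}$.

At complex values of $\zeta$, the curves return to the hyperplane containing $T$. By analytic continuation, the data therefore nearly determine the gradient at the origin along $V$. The following lemma makes this precise and is proved in Appendix A.

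**Lemma 12.** *If $\|A\|\le1$ and $|A|\le e^{(D+1)^2/2}\,2^{-m^4}$ at all the training inputs, then $\sum_{j=1}^n(b_j\cdot\nabla A(0))^2=O(1/d)$.*

**Theorem 13.** *There is an absolute constant $\epsilon_1>0$ such that, for the squared-exponential kernel with the noise precision given in binary, approximating the minimum of $\bar\Sigma$ over a box to within $\epsilon_1$ is NP-hard. This holds even when the box and the training inputs lie in a ball of constant radius.*

**Proof.** Use the construction above. Rounding the inputs to rationals within distance $1/(dW)$ takes polynomially many bits. By (1) and (2), it changes $\bar\Sigma$ by $O(1/d)$ everywhere, so we may ignore it.

*YES case.* Let $y\in V$ be a vertex, so that $|y|=1$. Let $h=e^{-|v|^2/2}A$ be feasible in (3). Then Lemma 12 applies, and

$$A(y)=\langle A,\ e^{y\cdot v}-y\cdot v\rangle+y\cdot\nabla A(0).$$

Since $\|e^{y\cdot v}-y\cdot v\|^2=e-1$, we have $|A(y)|\le\sqrt{e-1}+o(1)$. Thus $h(y)^2\le1-1/e+o(1)$, and so $q(y)\ge1/e-o(1)$.

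*NO case.* For $x\in T$, put $\xi_j=b_j\cdot x$ and $v_j=b_j\cdot v$, and define

$$A_x(v)=\sum_{j=1}^n(e^{\xi_jv_j}-1)+\sum_{j=1}^n(v_j/\varrho)^m+\frac{v_0}{D}.$$

On each curve, $A_x(\Gamma_j(\zeta))=e^{\xi_j\zeta}=e^{x\cdot\Gamma_j(\zeta)}$. Hence $h(v)=e^{-|x|^2/2-|v|^2/2}A_x(v)$ agrees with $k(x,\cdot)$ at all the training inputs. It follows that

$$q(x)=\sum_lc_lh(x^{(l)})\le\|h\|_{\mathcal H}\|c\|_K\le\|h\|_{\mathcal H}\sqrt{q(x)} .$$

Within each of the two sums defining $A_x$, the terms are orthogonal. Since $\max_j|\xi_j|\le d^{-1/4}$ and $n\le d$,

$$\|A_x\|\le\Big(\sum_j(e^{\xi_j^2}-1)\Big)^{1/2}+\frac{\sqrt n}{d}+\frac1D=|P_Vx|+\frac1D+o(1).$$

Using $|x|\ge|P_Vx|$, we obtain $\sqrt{q(x)}\le\psi(\sqrt{1-\delta_0})+1/D+o(1)$ uniformly on $T$. By (7), a constant gap separates the two cases. ∎

In particular, the polynomial dependence on $W$ in Theorem 9(a) cannot be improved to a polynomial in $\log W$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

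## 7 Conclusion

Among isotropic kernels valid in all dimensions, we have determined when the minimum posterior variance over a region of bounded diameter can be approximated in polynomial time. It can for the squared-exponential kernel with at least inverse-polynomial noise. Mixing in a second lengthscale, or making the noise exponentially small, makes the problem NP-hard.

These are complexity results. The exponents in Theorem 9 are large, and we do not claim that Algorithm 1 outperforms branch and bound on practical instances. The lower bound it returns is valid with probability $1-\beta$ over the algorithm's random choices. The proof needs independent observation noise, so it does not cover inducing-point approximations. It remains open whether the algorithm can be derandomised, and whether polynomial time is possible for regions of arbitrary diameter.

## Appendix A. Additional Proofs

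### A.1 Proof of Lemma 10

Consider 3CNF formulas in which each clause has three distinct variables and each variable occurs in exactly five clauses. Feige (1998) proves that, for some $\delta>0$, it is NP-hard to distinguish satisfiable formulas of this kind from those in which every assignment violates at least a $\delta$ fraction of the clauses.

Given a formula with $m$ clauses, introduce a coordinate for each variable and three coordinates $\alpha_C,\beta_C,e_C$ for each clause $C$. This gives $d_0=18m/5$ coordinates. Let $\ell_{C,1},\ell_{C,2},\ell_{C,3}$ be the signed coordinates of the literals of $C$, with $+1$ meaning true. Let $V_0=\ker E$ be defined by the $2m$ equations

$$\ell_{C,1}+\ell_{C,2}+\ell_{C,3}+\alpha_C+\beta_C-e_C=0,\qquad e_C-\frac1m\sum_{C'}e_{C'}=0 .$$

Then $\dim V_0\ge1$. The first block of $E$ has six entries $\pm1$ per row and at most five per column. The second is an orthogonal projection on the coordinates $e_C$. Hence $\|E\|^2\le31$.

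If the formula is satisfiable, take a satisfying assignment and set every $e_C=1$. Each sum of literals is $-1$, $1$ or $3$, so suitable signs $\alpha_C,\beta_C$ give a sign vector in $V_0$.

Suppose instead that every assignment violates at least $\delta m$ clauses, and let $\chi$ be any sign vector. After negating $\chi$ if necessary, the fraction $\theta$ of clauses with $e_C=-1$ is at most $1/2$. The second block contributes $4\theta(1-\theta)m\ge2\theta m$ to $|E\chi|^2$. At least $(\delta-\theta)_+m$ violated clauses have $e_C=1$, and each contributes at least $4$. Thus $|E\chi|^2\ge2\delta m$, and

$$\mathrm{dist}(\chi,V_0)^2\ge2\delta m/31\ge\delta d_0/62 .$$

Let $V$ be the direct sum of $d_0$ copies of $V_0$, so that $d=d_0^2$, and set $\delta_0=\delta/62$. In the first case, $V$ contains a vertex of $B$. In the second, $|P_Vx|^2\le1-\delta_0$ at every vertex, and hence on all of $B$ by convexity.

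Finally, choose an orthonormal basis of $V$ with each vector supported on one copy. The restriction of any $x\in B$ to one copy has norm at most $d^{-1/4}$, which gives the last assertion. ∎

### A.2 Proof of Lemma 12

Fix $j$ and consider the entire function $\Theta=A\circ\Gamma_j$. On the circle $|\zeta|=\varrho(1+1/m)$,

$$|\Gamma_j(\zeta)|^2\le4\varrho^2+D^2(1+e)^2=O(m),$$

so $|\Theta|\le e^{O(m)}$ there.

Let $\Theta_0$ be the polynomial that interpolates $\Theta$ at the $m^3$ nodes. For $|\zeta|=\varrho$, Hermite's remainder formula on the larger circle gives

$$|\Theta(\zeta)-\Theta_0(\zeta)|\le(m+1)e^{O(m)}\left(\frac{1+1/(4m)}{1+3/(4m)}\right)^{m^3}=e^{-\Omega(m^2)} .$$

The nodes are at least $\varrho/(4m^4)$ apart, so each Lagrange basis polynomial has modulus at most $(8m^4)^{m^3}$ on $|\zeta|=\varrho$. Hence $|\Theta_0(\zeta)|\le2^{-m^4}e^{O(m^3\log m)}$ there.

At each root of $\zeta^m=\varrho^m$ we have $\Gamma_j(\zeta)=\zeta b_j$. Therefore $|A(\zeta b_j)|\le e^{-\Omega(m^2)}$ at these roots.

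Write $A(\zeta b_j)=\sum_{l\ge0}a_{j,l}\zeta^l/\sqrt{l!}$. Then $a_{j,1}=b_j\cdot\nabla A(0)$ and $\sum_j\sum_{l\ge1}a_{j,l}^2\le1$. Averaging $A(\zeta b_j)/\zeta$ over the $m$ roots gives

$$\Big|a_{j,1}+\sum_{l\ge1}a_{j,lm+1}\frac{\varrho^{lm}}{\sqrt{(lm+1)!}}\Big|\le e^{-\Omega(m^2)} .$$

Since $(lm+1)!/(m!)^l=\prod_{t=1}^l\binom{tm+1}{m}\ge(m+1)^l$, we have

$$\sum_{l\ge1}\frac{\varrho^{2lm}}{(lm+1)!}\le\sum_{l\ge1}\Big(\frac{d^2}{m+1}\Big)^l=O(1/d).$$

By Cauchy–Schwarz, $a_{j,1}^2\le O(1/d)\sum_{l\ge1}a_{j,lm+1}^2+e^{-\Omega(m^2)}$. Summing over the at most $d$ values of $j$ proves the lemma. ∎
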